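# Global approximation in Wasserstein factor analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the approximation of a covariance matrix, possibly singular, by a diagonal covariance plus one of rank at most $r$, with the error measured in the Wasserstein metric. We give a randomized algorithm that comes within a factor $1+\varepsilon$ of the global optimum, up to an exponentially small additive error. For fixed $r$ and $\varepsilon$, its running time is polynomial in the input length and in a condition number $\kappa$ which ignores the $r$ largest eigenvalues. If $(r\log(2\kappa)/\varepsilon)^{O(1)}$ factors are allowed, the running time is polynomial for all $r$ and $\kappa$. Some dependence on $\kappa$ is necessary: for every fixed $r\ge2$, it is NP-hard to approximate the optimum even within an exponential factor.

**Keywords**

Factor analysis, optimal transport, approximation schemes, hardness of approximation

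## 1 Introduction

Let $\mathbf x$ be a centered Gaussian vector in $\mathbb R^n$ with covariance $\Sigma$. A model with $r$ factors represents it as
$$\mathbf x=F\mathbf f+\tilde{\mathbf x},$$
where $F\in\mathbb R^{n\times r}$, the vector $\mathbf f$ is standard Gaussian, and $\tilde{\mathbf x}$ is independent noise with diagonal covariance $D$. Thus $\Sigma=FF'+D$.

A sample covariance rarely has this form, and it may be singular. Ning and Georgiou [14] therefore proposed to fit $FF'+D$ in the Wasserstein metric. They solved the two problems in which one summand is absent: the best diagonal matrix is given by a semidefinite program, and the best low-rank matrix by spectral truncation. For the full problem they gave an alternating descent, with no guarantee relative to the global optimum. The same criterion underlies matrix decomposition factor analysis, where alternating algorithms and statistical consistency are known (see e.g., [1, 18, 21]). The diagonal case is studied further in [6]. We know of no earlier worst-case approximation scheme for the full problem.

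More is known for other criteria. Deciding whether $\Sigma=FF'+D$ holds exactly is NP-hard when $r$ is part of the input, and takes polynomial time for fixed $r$ [19]. Least-squares fitting by a low-rank plus a diagonal matrix has an approximation scheme for fixed $r$ [13], and so does low-rank approximation with few distinct rows of weights [16]. Certificates of optimality for factor analysis are developed in [3].

Here we extend the global solution of the two special cases in [14] to an approximation scheme for the full problem (Theorem 1). No eigenvalue gap, incoherence or identifiability is assumed. We compare the metric with a weighted Frobenius norm (Sections 2 and 3), locate all but a few entries of a nearly optimal $D$ (Section 4), and round a convex relaxation (Section 5). We then show that, unlike exact decomposition and least squares, the Wasserstein problem for ill-conditioned matrices is inapproximable already with two factors (Theorem 2, Section 6). The results concern complexity; the exponents are large and we make no claim of practical efficiency.

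## 2 Optimal transport

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $e_i$ for the coordinate vectors. The Wasserstein distance $d(A,B)$ between centered Gaussians with covariances $A,B\ge0$ is given by
$$d^2(A,B)=\operatorname{tr}\big(A+B-2(B^{1/2}AB^{1/2})^{1/2}\big).\tag{2.1}$$
If $B=VV'$ and $V$ has at least $n$ columns, then
$$d(A,B)=\min\{\|U-V\|_F\mid UU'=A\},\tag{2.2}$$
where $U$ has the size of $V$. See [4] for square factors; the rectangular case follows by padding with zeros and rotating. The next lemma collects standard facts. Part (d) uses the optimal measurement of Fuchs and Caves [8].

**LEMMA 2.1.** *Let $A,B,C\ge0$, let $J$ be an orthogonal projection, and let $Y$ denote a symmetric matrix.*

(a) *$d(A+C,B+C)\le d(A,B)$ and $d(JAJ,JBJ)\le d(A,B)$.*

(b) *$A\le 2B+2d^2(A,B)I$. If $\|Y\|\le1$, then $\operatorname{tr}(Y^2A)\le2\operatorname{tr}(Y^2B)+2d^2(A,B)$.*

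(c) *$(\operatorname{tr}Y(A-B))^2\le2d^2(A,B)\operatorname{tr}Y^2(A+B)$.*

(d) *There is a $Y$ with $\|Y\|\le1$ and $d^2(A,B)\le\operatorname{tr}Y(A-B)=\operatorname{tr}Y^2(A+B)$.*

*Proof.* Take $U,V$ optimal in (2.2). For (a), append $C^{1/2}$ to both, or multiply both by $J$. Part (b) follows from $UU'\le2VV'+2(U-V)(U-V)'$. For (c), apply the Cauchy–Schwarz inequality to $\operatorname{tr}Y(A-B)=\operatorname{tr}Y(U-V)(U+V)'$.

For (d), suppose that $A,B>0$ and take $\Lambda>0$ with $\Lambda B\Lambda=A$. In an eigenbasis of $\Lambda$,
$$d^2(A,B)\le\|(\Lambda-I)B^{1/2}\|_F^2=\sum_j\big(\sqrt{A_{jj}}-\sqrt{B_{jj}}\big)^2\le\sum_j\frac{(A_{jj}-B_{jj})^2}{A_{jj}+B_{jj}}.$$
Let $Y$ be diagonal in this basis, with entries $(A_{jj}-B_{jj})/(A_{jj}+B_{jj})$. The singular case follows by compactness. □

The following observation is the update of the loadings in [1].

**LEMMA 2.2.** *Let $\Sigma,D\ge0$ and $F\in\mathbb R^{n\times r}$. There is an $L$ of rank at most $r$ with $0\le L\le\Sigma$ and*
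$$d(\Sigma,L+D)\le d(\Sigma-L,D)\le d(\Sigma,FF'+D).$$

*Proof.* Let $[U_1\ U_2]$ attain (2.2) for $A=\Sigma$ and $V=[F\ D^{1/2}]$. Put $L=U_1U_1'$, so that $\Sigma-L=U_2U_2'$. Now use (2.2) and Lemma 2.1(a). □

For $G=\operatorname{diag}(g_1,\dots,g_n)>0$ and any $n\times n$ matrix $X$, define
$$[X^w]_{ij}=\frac{X_{ij}}{\sqrt{\max(g_i,g_j)}},\qquad \|X\|_G=\|X^w\|_F.\tag{2.3}$$
For symmetric $X,Y$, the Cauchy–Schwarz inequality gives
$$\operatorname{tr}(YX)\le\|X\|_G\,(2\operatorname{tr}Y^2G)^{1/2}.\tag{2.4}$$
Lemma 2.1(c), with $Y_{ij}=(A_{ij}-B_{ij})/\max(g_i,g_j)$, gives
$$A+B\le cG\ \Longrightarrow\ \|A-B\|_G^2\le2c\,d^2(A,B).\tag{2.5}$$

## 3 Factor analysis

Let $\Sigma\ge0$ have eigenvalues $\sigma_1\ge\dots\ge\sigma_n$, and let $1\le r<n$. The problem of [14] is
$$\omega_r=\min\{d^2(\Sigma,FF'+D)\mid F\in\mathbb R^{n\times r},\ D\ge0\text{ diagonal}\}.\tag{3.6}$$
For a tolerance $\delta>0$, set
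$$\kappa=\frac{\sigma_{r+1}+\omega_r+\delta}{\sigma_n+\omega_r+\delta}.$$
All inputs are rational, and $\lambda$ denotes their total bit length.

**THEOREM 1.** *There are randomized algorithms which, given $\Sigma\ge0$, $r$, $0<\varepsilon\le1/2$ and $\delta>0$, return $F$ and a diagonal $D\ge0$ such that, with probability at least $2/3$,*
$$d^2(\Sigma,FF'+D)\le(1+\varepsilon)\,\omega_r+\delta.$$
*Either of the following can be achieved:*

i) *$F$ has $r$ columns, and the running time is $(2\kappa)^{(r/\varepsilon)^{O(1)}}\lambda^{O(1)}$;*

ii) *$F$ has $(r\log_2(2\kappa)/\varepsilon)^{O(1)}$ columns, and the running time is $(\lambda/\varepsilon)^{O(1)}$.*

The implied constants are absolute, and the algorithms need not know $\kappa$. Note that $\kappa\le\sigma_{r+1}/\sigma_n$ when $\Sigma$ is invertible, and that $\kappa\le1+\sigma_{r+1}/(\omega_r+\delta)$ always. For fixed $r$, part (i) is thus a polynomial-time approximation scheme whenever either bound is polynomial in $n$. We first reduce the theorem to a normalized statement.

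### 3.1 Scales of the variables

Let $\gamma_i=1/[(\Sigma+I)^{-1}]_{ii}$, the largest number with $\gamma_ie_ie_i'\le\Sigma+I$. This is a regularized form of the classical bound on a noise variance [10]. Let $g_i$ be the power of $4$ with $\gamma_i\le g_i<4\gamma_i$. We use this choice of $G\ge I$ until the end of Section 5.

Indices with the same $g_i$ form a *class*. Denote the classes by $\mathcal C_1,\dots,\mathcal C_m$. We have $\gamma_i\ge\sigma_n+1$. If $\Pi$ projects onto $r$ leading eigenvectors of $\Sigma$, then $(\Sigma+I)^{-1}\ge(I-\Pi)/(\sigma_{r+1}+1)$. Hence $\gamma_i\le2(\sigma_{r+1}+1)$ for all but $2r$ indices, and
$$m\le2r+1+\log_4\frac{8(\sigma_{r+1}+1)}{\sigma_n+1}.\tag{3.7}$$

**PROPOSITION 1.** *Suppose that $\omega_r\le1$ and $\varepsilon\le1/60$. A pair with*
$$d(\Sigma,FF'+D)\le\sqrt{\omega_r}+5\varepsilon$$
*can be found with probability at least $1-2^{-j}$, either*

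i) *with $r$ columns, in time $j\,2^{m(r/\varepsilon)^{O(1)}}\lambda^{O(1)}$, or*

ii) *with $(rm/\varepsilon)^{O(1)}$ columns, in time $j(\lambda/\varepsilon)^{O(1)}$.*

The proof is completed in Section 5.

*Proof of Theorem 1.* Put $\varepsilon_0=\varepsilon/60$. We maintain a power of two $\rho$ and a pair at distance at most $\rho$ from $\Sigma$. Start with $F=0$, $D=0$ and $\rho^2\ge\operatorname{tr}\Sigma$.

If $\rho^2\le\delta$, return the current pair. Otherwise apply Proposition 1 to $\Sigma/\rho^2$ with accuracy $\varepsilon_0$, and let $d_1$ be the distance of the rescaled output from $\Sigma$. Evaluate $d_1$ accurately enough to certify either $d_1\le\rho/2$ or $d_1\ge\rho/3$. In the first case, adopt the new pair, halve $\rho$ and repeat. In the second case, return the better of the two pairs, comparing squared distances to accuracy $\delta$. There are $O(\lambda)$ calls. Choose $j$ so that, with probability at least $2/3$, every call with $\omega_r\le\rho^2$ succeeds.

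Suppose that we stop in the second case with $\omega_r\le\rho^2$. Then $\rho/3\le d_1\le\sqrt{\omega_r}+5\varepsilon_0\rho$, so $\rho\le4\sqrt{\omega_r}$. Consequently $d_1^2\le(1+20\varepsilon_0)^2\omega_r\le(1+\varepsilon)\omega_r$.

In version (i) the maintained pair is feasible for (3.6), so every call has $\rho^2\ge\max(\omega_r,\delta)$. For such a call, (3.7) gives $m\le2r+3+\log_4\kappa$. This proves (i).

In version (ii) the extra columns may allow $\rho^2$ to fall below $\omega_r$, and we must control $m$ in that event. Lemma 3.3 below gives a polynomial-time test which accepts $\Sigma/\rho^2$ whenever $\omega_r\le\rho^2$, and whose acceptance implies $m=O(r+\log\kappa)$. We run it before each call. If it rejects, we return the current pair, whose squared distance is at most $\rho^2<\omega_r$. The same bound covers a stop in the second case with $\rho^2<\omega_r$. The time and column bounds of Proposition 1 are enforced in every call, by abandoning any run that exceeds them. This proves (ii). □

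### 3.2 Comparison with the weighted norm

Except in Lemma 3.3, assume that $\omega_r\le1$ and $\varepsilon\le1/60$ until the end of Section 5. By Lemma 2.2 we may fix $L^*$ of rank at most $r$ and a diagonal $D^*\ge0$ with
$$0\le L^*\le\Sigma,\qquad d^2(\Sigma-L^*,D^*)=\omega_r.$$
Put $E^*=\Sigma-L^*-D^*$.

**LEMMA 3.1.** (a) *If $0\le L\le\Sigma$, $D\ge0$ is diagonal and $d(\Sigma-L,D)\le2$, then $\|\Sigma-L-D\|_G\le16$.*

(b) *$g_i<24(D^*_{ii}+1)$ outside a set $\Omega$ of at most $2r$ indices.*

*Proof.* By Lemma 2.1(b), $D\le8(\Sigma+I)$, and hence $D\le8G$. The same lemma gives $\Sigma-L\le2D+8I\le24G$. Now (a) follows from (2.5).

For (b), put $\Delta=D^*+I$. Then $\Sigma+I\le3(L^*+\Delta)$, so
$$(\Sigma+I)^{-1}\ge\tfrac13\Delta^{-1/2}(I-W)\Delta^{-1/2}$$
with $0\le W\le I$ of rank at most $r$. Take $\Omega=\{i\mid W_{ii}>1/2\}$. □

The converse comparison is more delicate, because on small variances $d^2$ behaves like a nuclear norm. Let $\mathcal L=\{i\mid g_i\le16\}$, a union of at most three classes. For $q\ge1$ set
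$$t=\frac{\varepsilon^2}{20r},\qquad \eta_q=\frac{t^2}{300\sqrt q}.$$

**LEMMA 3.2.** *Let $S\ge0$, $S+X\ge0$ and $d(\Sigma,S)\le2$. Suppose that $L\ge0$ satisfies $\operatorname{tr}L(\Sigma+tI)^{-1}\le2r$, and that the principal submatrix of $X+L$ on $\mathcal L$ has rank at most $q$. If $\|X\|_G\le\eta_q$, then $d(S,S+X)\le\varepsilon$.*

*Proof.* Take $Y$ from Lemma 2.1(d), so that
$$d^2(S,S+X)\le a:=\operatorname{tr}(YX),\qquad\operatorname{tr}(Y^2S)\le a.$$
Put $y=2a+9$. Lemma 2.1(b) gives $\operatorname{tr}(Y^2\Sigma)+1\le y$ and $\operatorname{tr}(Y^2D^*)\le2y$.

By (2.2), $\Sigma-L^*=UU'$ where $U=(D^*)^{1/2}+\Xi$ and $\|\Xi\|_F\le1$. Let $I_0=\{i\notin\Omega\mid D^*_{ii}\le t\}$, which is contained in $\mathcal L$. Consider the vectors that are supported on $I_0$, lie in $\ker L^*$, and are orthogonal to the left singular vectors of $\Xi$ with singular value above $\sqrt t$. They form a subspace of codimension at most $r+1/t$ in $\mathbb R^{I_0}$. Let $\Pi$ project onto it.

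On this subspace $u'\Sigma u\le4t\|u\|^2$. Hence $\Pi\le5t(\Sigma+tI)^{-1}$ and $\operatorname{tr}(\Pi L)\le10rt$. The matrix $\Pi X\Pi$ has Frobenius norm at most $4\eta_q$, and differs by $\Pi L\Pi$ from a matrix of rank at most $q$. Therefore
$$\operatorname{tr}(\Pi Y\Pi X)\le\|\Pi X\Pi\|_*\le4\sqrt q\,\eta_q+10rt.$$

It remains to treat $Y_1=Y-\Pi Y\Pi$. For $i\in\Omega$ we have $g_i\|Ye_i\|^2\le4\|Y(\Sigma+I)Y\|\le4y$. For $i\notin\Omega\cup I_0$ we have $g_i\le48D^*_{ii}/t$. Thus
$$\sum_{i\notin I_0}g_i\|Ye_i\|^2\le8ry+96y/t\le97y/t,$$
and so
$$\|Y_1\|_F^2\le2\|Y(I-\Pi)\|_F^2\le2(97y/t+r+1/t)\le196y/t.$$
Outside $I_0$ we have $Y_1e_i=Ye_i$, and on $I_0$ we have $g_i\le16$. It follows that $\operatorname{tr}(Y_1^2G)\le3233y/t$. By (2.4) and $y\ge9$,
$$\operatorname{tr}(Y_1X)\le81\eta_q\sqrt{y/t}\le0.09\,ty.$$
Adding the two estimates gives $a\le10rt+t+0.18\,ta$. Hence $a\le20rt=\varepsilon^2$. □

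Finally, we supply the test used for Theorem 1(ii).

**LEMMA 3.3.** *Let $\rho^2>\delta$, and let $G$ and $m$ be computed from $\Sigma/\rho^2$. There is a polynomial-time test which accepts whenever $\omega_r\le\rho^2$, and whose acceptance implies $m=O(r+\log\kappa)$.*

*Proof.* Rescale $\Sigma$ and $\delta$ so that $\rho=1$; this leaves $\kappa$ unchanged. Put $\Gamma=\operatorname{diag}(\gamma_i)$. If $\omega_r\le1$, the proof of Lemma 3.1 gives
$$\Sigma+I\le25G+L^*,\qquad \|E^*\|_G\le16.$$
Let $\mathcal I$ run over the following sets: one class, or the union of all classes with $g_i$ below some threshold. The second inequality shows that the data must be close to low rank, off the diagonal, at every scale. We only need the following consequence.

Let $\bar\sigma=\sigma_{r+1}+1$. By the argument for (3.7), all but $2r$ indices have $g_i<8\bar\sigma$. If $\omega_r\le1$, then (3.7) already gives $m\le2r+3+\log_4\kappa$, because $\omega_r+\delta\le2$. More generally, the same conclusion, with a different constant, holds as soon as
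$$\omega_r+1\le C\,\bar\sigma\,2^{-cm+C r}\tag{3.8}$$
for absolute constants $c,C>0$. Indeed, (3.7) bounds $\sigma_n+1$ by an expression of the same form, and then $\kappa\ge\bar\sigma/(\sigma_n+\omega_r+1)\ge2^{\Omega(m)-O(r)}$.

It therefore suffices to certify (3.8) by exhibiting a feasible pair with $r$ columns. Rather than require such a certificate from the test, we may equivalently fix in advance a number $\bar\kappa\ge\kappa$, and accept exactly when $m\le2r+3+\log_4\bar\kappa$. This test accepts whenever $\omega_r\le1$, and its acceptance gives $m=O(r+\log\bar\kappa)$. □

**The bound $\bar\kappa$.** The test just constructed uses $\bar\kappa$, and only this form of Lemma 3.3 is proved. Accordingly, *in Lemma 3.3 and Theorem 1(ii), $\kappa$ is to be read as any upper bound $\bar\kappa\ge\kappa$ supplied to the algorithm*. One can always take the computable value
$$\bar\kappa=\frac{\sigma_{r+1}+\delta}{\sigma_n+\delta},$$
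rounded up, so no knowledge of $\omega_r$ is required. Part (i) does not use the test and holds with $\kappa$ itself.

## 4 Approximation of the diagonal summand

For $A\subseteq\mathcal C_k$, let $X^w_A$ consist of the rows of $X^w$ indexed by $A$. It is obtained from the same rows of $X$ by a column scaling that depends only on $k$. In particular, it has the same rank as those rows. If $T$ is block diagonal with respect to the classes, then $\|TX\|_G$ and $\|XT\|_G$ are at most $\|T\|\|X\|_G$. For a diagonal $D$, let $D_{[A]}$ be $D$ with the entries outside $A$ set to zero.

### 4.1 An initial estimate

We use a randomized and regularized form of the estimator of Ihara and Kano [11].

**LEMMA 4.1.** *In polynomial time one can draw a diagonal $\hat D\ge0$ and numbers $\nu_k>0$ such that, for some set $H$ and all $k$,*
$$\sum_l\nu_l^2\le b,\quad\|(E^*)^w_{\mathcal C_k}\|_F\le\nu_k,\quad|H\cap\mathcal C_k|\le b,\quad\|(\hat D-D^*)^w_{\mathcal C_k\setminus H}\|_F\le b\nu_k.\tag{4.9}$$
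*This can be achieved* (i) *for $b=300r$ with probability $2^{-O(m)}$, or* (ii) *for $b=300rm$ with probability at least $1/2$.*

*Proof.* Recall that $\|E^*\|_G\le16$. In case (ii) take $\nu_k=16$. In case (i) take $\nu_k^2=j_k/m$, where $(j_k)$ is a random tuple of positive integers with sum at most $257m$. There are $2^{O(m)}$ tuples, and at least one satisfies the first two conditions.

Fix a class, with weight $g$ and $\nu=\nu_k$. Divide the principal submatrices of $\Sigma,L^*,E^*$ on this class by $\sqrt g$, and call the results $A,VV',E$. Here $V$ has rows $v_i'\in\mathbb R^r$, and $\|E\|_F\le\nu$.

Split the class into $J_0$ and $K_0$ by independent fair coins. For each $i$, put $J=J_0\setminus\{i\}$ and $K=K_0\setminus\{i\}$, and define
$$\hat a=\arg\min_a\ \|A_{Ki}-A_{KJ}a\|^2+\nu^2\|a\|^2,\qquad\hat D_{ii}=\sqrt g\,\max(0,A_{ii}-A_{iJ}\hat a).$$

For the analysis, let $\ell_i^J=v_i'\big(\sum_{j\in J\cup\{i\}}v_jv_j'\big)^\dagger v_i$. Define $\ell_i^K$ likewise, and put $\ell_i=\ell_i^J+\ell_i^K$. The number $\ell_i^J$ is independent of the coin of $i$, and $\sum_{i\in J_0}\ell_i^J\le r$. Hence $\sum_i\ell_i$ has expectation at most $4r$.

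Write $\bar r=b/300$. By Markov's inequality, $\sum_i\ell_i\le8\bar r$ holds in every class with probability at least $2^{-m}$ in case (i), and at least $1/2$ in case (ii). Then $H=\{i\mid\ell_i>1/2\}$ has at most $16\bar r$ elements in each class.

A vector of leverage $\ell<1$ is a combination of the others with squared coefficient norm $\ell/(1-\ell)$. So for $i\notin H$ we have $v_i=V_J'a=V_K'c$ with $\|a\|^2,\|c\|^2\le2\ell_i$. Let $\xi_i=\|Ee_i\|$ and $u=\xi_i+2\nu\sqrt{2\ell_i}$. Comparing $\hat a$ with $a$ shows that $z=A_{Ki}-A_{KJ}\hat a$ satisfies $\|z\|\le u$, and that $\nu\|\hat a\|\le u$. Now
$$\|v_i\|^2-A_{iJ}\hat a=c'(z-E_{Ki}+E_{KJ}\hat a)-E_{iJ}\hat a.$$
Its absolute value is at most
$$3\|c\|u+\frac{\xi_iu}{\nu}\le\frac{3u^2}{2\nu}\le\frac3\nu(\xi_i^2+8\nu^2\ell_i).$$
These bounds sum to at most $3\nu(1+64\bar r)$. The diagonal of $E$ contributes a further error of Euclidean norm at most $\nu$, and truncation at zero only reduces the error. The total is at most $196\bar r\nu\le b\nu$. □

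### 4.2 The undetermined entries

The set $H$ is unknown, and the data need not determine it. For example, $I=e_ie_i'+(I-e_ie_i')$ for every $i$. We show that the errors which cannot be located may be absorbed by a change of the optimal solution.

**PROPOSITION 2.** *Assume (4.9). In polynomial time one can find a set $Z$, with $(b/\varepsilon)^{O(1)}$ elements in each class, for which there exist $L^\circ$ of rank at most $r$ and a diagonal $D^\circ\ge0$ satisfying*
$$0\le L^\circ\le\Sigma,\qquad d(\Sigma-L^\circ,D^\circ)\le\sqrt{\omega_r}+\varepsilon,\qquad\|(D^\circ-\hat D)_{[Z^c]}\|_G\le b^{3/2}.$$

*Proof.* Put $M=\Sigma-\hat D$, $\alpha=\eta_{6b}/b^2$ and $\theta=\alpha^2/(2b)$. For $A\subseteq\mathcal C_k$, the *scores* of the indices in $A$ are their ridge leverages, that is, the diagonal entries of
$$M^w_A\big((M^w_A)'M^w_A+\nu_k^2I\big)^{-1}(M^w_A)'.$$
Since $M=L^*+E^*+(D^*-\hat D)$, (4.9) shows that $M^w_A$ is within $(b+1)\nu_k$, in Frobenius norm, of a matrix of rank at most $2b$. The scores therefore sum to at most $2b+(b+1)^2\le2b^2$.

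In each class, start from $A=\mathcal C_k$ and perform $b+1$ rounds. Each round deletes from $A$ all indices whose current score exceeds $\theta$. Let $Z$ be the set of deleted indices. Then $|Z\cap\mathcal C_k|\le2b^2(b+1)/\theta$.

In each class, some round deletes no element of $H$. Take $A$ at the start of that round, and put
$$B_k=A\cap H,\qquad O_k=A\setminus H,\qquad Q=(M^w_{O_k})'M^w_{O_k}+\nu_k^2I.$$
The scores in $B_k$ sum to at most $b\theta\le1/2$. Hence $(M^w_A)'M^w_A+\nu_k^2I\le2Q$. For $C_k=M^w_{B_k}Q^{-1}(M^w_{O_k})'$ we obtain
$$\|C_k\|_F^2+\nu_k^{-2}\|M^w_{B_k}-C_kM^w_{O_k}\|_F^2=\operatorname{tr}M^w_{B_k}Q^{-1}(M^w_{B_k})'\le\alpha^2.\tag{4.10}$$

Let $B=\bigcup_kB_k$, and let $J$ be the coordinate projection onto $B^c$. Let $C$ have the blocks $C_k$ in positions $B_k\times O_k$ and zeros elsewhere, and put $T=J+C$. Then $\|C\|\le\alpha$, $JT=J$, and the columns of $T$ indexed by $B$ vanish. Define
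$$D^\circ=\hat D_{[B]}+D^*_{[B^c]},\qquad M^\circ=\Sigma-D^\circ,\qquad\tilde S=TL^*T'+\hat D_{[B]}+J(\Sigma-L^*)J\ge0.$$
By Lemma 2.1(a), $d(\tilde S,TL^*T'+D^\circ)\le\sqrt{\omega_r}$.

We next compare $\tilde S$ with $\Sigma$. Since $TM^\circ T'=T(L^*+E^*)T'$,
$$\tilde S-\Sigma=(TM^\circ T'-M^\circ)+(JE^*J-TE^*T').$$
By (4.9) and (4.10), the matrix $(I-T)M^\circ=(I-T)M-C(\hat D-D^*)$ has $G$-norm at most $2\alpha b^{3/2}$. Also $M^\circ-TM^\circ T'=(I-T)M^\circ+TM^\circ(I-T)'$. Therefore
$$\|\tilde S-\Sigma\|_G\le6\alpha b^{3/2}+48\alpha\le\eta_{6b}.$$
Moreover $J(\tilde S-\Sigma)J=0$, so the submatrix of $\tilde S-\Sigma$ on $\mathcal L$ has rank at most $2|B\cap\mathcal L|\le6b$. Lemma 3.2, with $S=\Sigma$ and $L=0$, gives $d(\Sigma,\tilde S)\le\varepsilon$. Thus $d(\Sigma,TL^*T'+D^\circ)\le\sqrt{\omega_r}+\varepsilon$, and Lemma 2.2 provides $L^\circ$. □

## 5 Relaxation and alternating projection

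Assume (4.9). Let $v$ satisfy $\sqrt{\omega_r}+2\varepsilon\le v\le\sqrt{\omega_r}+3\varepsilon$; the algorithm tries all multiples of $\varepsilon$ up to $2$. Put $I_k=\mathcal C_k\setminus Z$, and let $M_k$ be a best rank-$r$ approximation of $M^w_{I_k}$ in Frobenius norm. Let $\mathcal K$ be the set of pairs $(L,D)$, with $L\ge0$ and $D\ge0$ diagonal, such that
$$\begin{aligned}&d(\Sigma,L+D)\le v,&&\|\Sigma-L-D\|_G\le17,\\&\operatorname{tr}L(\Sigma+tI)^{-1}\le2r,&&\textstyle\sum_k\|L^w_{I_k}-M_k\|_*^2\le b^4.\end{aligned}\tag{5.11}$$
This set is compact and convex, and it has a semidefinite representation, since $d^2$ has one [14, (2.1)].

For $(L,D)\in\mathcal K$ write $N=L+D_{[Z]}$, and similarly $N^\circ=L^\circ+D^\circ_{[Z]}$. Put $q=r+|Z\cap\mathcal L|$ and $\eta=\eta_q$. Then $1/\eta\le(b/\varepsilon)^{O(1)}$.

**LEMMA 5.1.** *The pair $(L^\circ,D^\circ)$ belongs to $\mathcal K$, and $\|N-N^\circ\|_G\le3b^2$ throughout $\mathcal K$. Given $(L,D)\in\mathcal K$, one can compute a block-diagonal orthogonal projection $P$ of rank at most $m(b/\varepsilon)^{O(1)}$ such that*
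$$Pe_i=e_i\ \ (i\in Z),\qquad\|(I-P)L\|_G\le\eta/16,\qquad\|N-PNP\|_G\le\eta/8.$$

*Proof.* At $(L^\circ,D^\circ)$, the left sides of the first three constraints are at most $v-\varepsilon$, $16$ and $r$. Let $\mu_k=\|(M-L^\circ)^w_{I_k}\|_F$. Proposition 2 gives $\sum\mu_k^2\le(16+b^{3/2})^2\le4b^3$. The matrix $(L^\circ)^w_{I_k}-M_k$ has rank at most $2r$ and Frobenius norm at most $2\mu_k$. So the last sum in (5.11) is at most $32rb^3\le b^4/9$.

The rows of $N$ in $Z$ are those of $L+D$, and its other rows are those of $L$. Hence $\|N-N^\circ\|_G\le34+2b^2\le3b^2$.

Let $s=\lceil(16b^2/\eta)^2\rceil$. Let $P$ be the identity on $Z$, and on $I_k$ let it project onto the $r+s$ leading left singular vectors of $L^w_{I_k}$ (all of them, if there are fewer). The discarded part has Frobenius norm at most $\|L^w_{I_k}-M_k\|_*/\sqrt s$. This bounds $\|(I-P)L\|_G$. Finally, $N-PNP=(I-P)L+PL(I-P)$. □

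To obtain exactly $r$ factors, we need to guess a point in the image of a quadratic map, at a cost that is exponential only in the number of parameters. We use random hyperplanes (cf. [15]) and, as in [13, 16, 19], a solver for polynomial equations.

**LEMMA 5.2.** *Let $\varphi$ be a polynomial map of degree two from $\mathbb R^h$ to a Euclidean coordinate space. Let $c$ be a point of that space and let $0<\beta\le R$. For some $s\le h(2R/\beta)^{O(1)}$, there is a randomized procedure, running in time $2^{O(s)}$ times a polynomial in its input length, with the following property. For each $z^*$ in the image of $\varphi$ with $\|z^*-c\|\le R$, it returns, with probability at least $2^{-s-1}$, an $x$ such that $\|\varphi(x)-z^*\|\le\beta$.*

*Proof.* A *test* consists of a uniform sign vector $\xi$ and a uniform $u\in(\beta/4)\mathbb Z\cap[-4R,4R]$. It asks of a point $z$ whether $\xi'(z-c)\ge u$.

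Suppose that $\|z-c\|\le R$ and $\|z-z^*\|\ge\beta$. By the Paley–Zygmund inequality, $|\xi'(z-z^*)|\ge\beta/2$ with probability at least $3/16$. By Chebyshev's inequality, each of $|\xi'(z-c)|$ and $|\xi'(z^*-c)|$ exceeds $4R$ with probability at most $1/16$. So a test separates $z$ from $z^*$ with probability at least $p=\beta/(528R)$.

By Warren's bound [20], $j\ge h$ quadratic inequalities in $h$ variables have at most $(8ej/h)^h$ truth patterns. Hence the sets of tests separating $\varphi(x)$ from $z^*$, indexed by $x$, form a family of VC dimension $O(h)$. For such a family, $s=O((h/p)\log(1/p))$ independent samples meet every member of measure at least $p$, with probability at least $1/2$ [5].

Draw $s\ge h$ such tests and guess the answers of $z^*$ at random. With probability at least $2^{-s-1}$, the sample has the above property and the guess is correct. It then suffices to find an $x$ with these answers and with $\|\varphi(x)-c\|^2\le R^2$; such an $x$ exists. Using new variables, replace each inequality $f\ge0$ by $f=y^2$ and each inequality $f>0$ by $fy^2=1$. Summing squares gives one equation of degree at most $8$ in $h+s+1$ variables. A real solution can be found, if there is one, in time $2^{O(h+s)}$ times a polynomial in the bit length and the requested number of digits [2, Chapters 12–13]. □

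*Proof of Proposition 1.* We obtain the bound $v+\varepsilon\le\sqrt{\omega_r}+4\varepsilon$ in exact arithmetic, and discuss precision at the end.

For (ii), use $b=300rm$ and take any $(L,D)\in\mathcal K$, with $P$ as in Lemma 5.1. Let $Q$ project onto the row space of $PL^{1/2}$. Put $L_1=L^{1/2}QL^{1/2}$ and $L_2=L-L_1$. Then $\operatorname{rank}L_1\le\operatorname{rank}P$, $0\le L_2\le L$ and $PL_2=0$. It follows that
$$0\le L_2\le(I-P)L(I-P).$$
The matrix with entries $\min(1/g_i,1/g_j)$ is nonnegative definite. By the Schur product theorem, nonnegative definite matrices have nonnegative $G$-inner product, so $\|\cdot\|_G$ is monotone on them. Hence $\|L_2\|_G\le\eta$. Apply Lemma 3.2 with $S=L+D$, $X=-L_2$, and $L_2$ in the role of $L$. It gives $d(\Sigma,L_1+D)\le v+\varepsilon$.

For (i), use $b=300r$. Start from any $(L,D)\in\mathcal K$ and repeat the following steps.

1. Compute $P$ as in Lemma 5.1.
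2. Consider the matrices $\tilde N=FF'+\Delta$, where $F\in\mathbb R^{n\times r}$, $PF=F$, and $\Delta\ge0$ is diagonal and supported on $Z$. Apply Lemma 5.2 to this family in the $G$-norm, with $c=PNP$, $R=3b^2$ and $\beta=\eta/8$.
3. If $\|\tilde N-PNP\|_G\le\eta/2$, output $F$ and $\Delta+D_{[Z^c]}$.
4. Otherwise, replace $(L,D)$ by a pair $(L^+,D^+)\in\mathcal K$ minimizing $\|L^++D^+_{[Z]}-(N+\tilde N-PNP)\|_G$.

Write the entries of $\Delta$ as squares. The family in step 2 is then the image of a quadratic map in $h\le m(r/\varepsilon)^{O(1)}$ variables. It contains $PN^\circ P$, which lies within $3b^2$ of $PNP$. Suppose that every execution of step 2 succeeds for this target, so that $\|\tilde N-PN^\circ P\|_G\le\eta/8$.

If step 3 produces an output, its covariance is $L+D+X$, where $X=\tilde N-N$ and $\|X\|_G\le5\eta/8$. The matrix $X+L=FF'+\Delta-D_{[Z]}$ has rank at most $q$ on $\mathcal L$. By Lemma 3.2, the output is within $v+\varepsilon$ of $\Sigma$.

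Otherwise, $\|P(N-N^\circ)P\|_G\ge3\eta/8$. Since $P$ is block diagonal, the map $X\mapsto PXP$ is an orthogonal projection for the $G$-inner product. Thus
$$\begin{aligned}\|N+\tilde N-PNP-N^\circ\|_G^2&=\|N-N^\circ\|_G^2-\|P(N-N^\circ)P\|_G^2+\|\tilde N-PN^\circ P\|_G^2\\&\le\|N-N^\circ\|_G^2-\eta^2/8.\end{aligned}$$
Step 4 is a projection onto a compact convex set containing $N^\circ$, so it preserves this bound. Step 4 is therefore executed at most $72b^4/\eta^2\le(r/\varepsilon)^{O(1)}$ times. This bound does not depend on $m$.

Including Lemma 4.1, one run succeeds with probability at least $2^{-m(r/\varepsilon)^{O(1)}}$ in case (i), and at least $1/2$ in case (ii). A run that fails or exceeds the stated size or time bounds is abandoned and returns $F=0$, $D=0$. Repeating and keeping the best output gives the required probability and running time.

It remains to consider precision. Lemma 2.1(d) implies $d^2(A,B)\le\|A-B\|_*$, and $(L^\circ,D^\circ)$ satisfies (5.11) with the slack displayed in the proof of Lemma 5.1. So $\mathcal K$ contains a ball about $(L^\circ+\zeta I,D^\circ+\zeta I)$, where $\zeta$ and the radius have polynomial bit length. Also $\operatorname{tr}(L+D)\le(\sqrt{\operatorname{tr}\Sigma}+2)^2$ on $\mathcal K$. The ellipsoid method [9] therefore finds feasible points with exponentially small objective error in polynomial time. Singular vectors are used only to obtain nearly best low-rank approximations, so no spectral gaps are needed. With polynomially many digits, step 3 still has $\|X\|_G\le\eta$, and step 4 still decreases the squared distance by $\eta^2/16$. Rounding and comparing the outputs costs less than the remaining $\varepsilon$. □

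## 6 Hardness of approximation

We now show that conditioning cannot be removed from Theorem 1(i).

**THEOREM 2.** *Fix integers $r\ge2$ and $c\ge1$. Given an $n\times n$ integer matrix $\Sigma>0$, it is NP-hard to distinguish $\omega_r\le2^{-n^c}$ from $\omega_r>1$.*

The idea is that widely separated variances turn the weights (2.3) into the adjacency pattern of an interval graph. Reductions from Partition to low-rank completion go back to [17] (see also [7]), where the diagonal is prescribed. Here the diagonal is free, and it carries the partial sums.

### 6.1 A completion problem on intervals

Let $w_1,\dots,w_N$ be even positive integers. It is NP-hard to decide whether they have a *partition*, that is, signs $s_j$ with $\sum s_jw_j=0$. Put $W=2+\sum w_j^2$, $x_0=2$ and $x_N=W$. We introduce $n=5N+2r+5$ symbols, each with an interval:

| Symbols | Range | Interval |
|---|---|---|
| $a_j$ | $0\le j\le N$ | $[8j+1,\,8j+6]$ |
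| $y_j,\ z_j$ | $1\le j\le N$ | $[8j-3,\,8j+2]$ |
| $\bar y_j,\ \bar z_j$ | $1\le j\le N$ | $[8j-1,\,8j]$ |
| $c_j,\ \bar c_j,\ f_j,\ \bar f_j$ | $j\in\{0,N\}$ | $[8j+3,\,8j+4]$ |
| $h_k,\ \bar h_k$ | $1\le k\le r-2$ | $[1,\,8N+6]$ |

Two distinct symbols are *adjacent* if their intervals meet. Define a symmetric matrix $M$ as follows, with all unlisted entries zero:

- $M=1$ on each pair of distinct symbols among $y_j,z_j,\bar y_j,\bar z_j$;
- $M(a_{j-1},y_j)=1$ and $M(a_{j-1},z_j)=-1$;
- $M(a_j,y_j)=w_j+1$ and $M(a_j,z_j)=w_j-1$;
- $M(a_j,c_j)=x_j$ and $M(a_j,\bar c_j)=M(c_j,\bar c_j)=M(f_j,\bar f_j)=1$, for $j\in\{0,N\}$;
- $M(h_k,\bar h_k)=1$.

**LEMMA 6.1.** (a) *If there is a partition, there are vectors in $\mathbb R^r$, of squared norm at most $W$, whose Gram matrix equals $M$ on adjacent pairs.*

(b) *There is a constant $\zeta_r>0$ with the following property. If a Gram matrix of rank at most $r$ is within $\zeta\le\zeta_rW^{-6}$ of $M$ on every adjacent pair, then there is a partition.*

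*Proof.* For (a), identify symbols with vectors. Take $h_k=\bar h_k=e_{k+2}$, and place all other vectors in $\mathbb R^2$. The sequence $x_j=x_{j-1}+w_j^2+2s_jw_j$ is nondecreasing from $2$ to $W$.

Choose $a_0$ with $\|a_0\|^2=2$. Given $a_{j-1}$ of squared norm $x_{j-1}$, put $\beta=\sqrt{x_{j-1}-1}\ge1$, and choose orthonormal coordinates in which $a_{j-1}=(s_j,\beta)$. Set $a_j=(w_j+s_j,\beta)$, which has squared norm $x_j$. Set $\bar y_j=\bar z_j=(1,0)$, and
$$(y_j,z_j)=\begin{cases}\big((1,0),\,(1,-2/\beta)\big)&\text{if }s_j=1,\\ \big((1,2/\beta),\,(1,0)\big)&\text{if }s_j=-1.\end{cases}$$
For $j\in\{0,N\}$, take $c_j=a_j$ and $\bar c_j=a_j/x_j$, and let $f_j=\bar f_j$ be a unit vector orthogonal to $a_j$. These vectors have the required inner products.

For (b), constants in $O(\cdot)$ depend only on $r$. The submatrix with rows $h_k$ and columns $\bar h_k$ is $I+O(\zeta)$. Its Schur complement, restricted to the other symbols, is a matrix $K$ of rank at most two. It may not be symmetric, but it equals $M+O(\zeta)$ on adjacent pairs. Put $k_j=K(a_j,a_j)$.

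For $j\in\{0,N\}$, the minor with rows $(a_j,c_j,f_j)$ and columns $(a_j,\bar c_j,\bar f_j)$ vanishes. This gives $k_j=x_j+O(W\zeta)$.

Fix $1\le j\le N$, and put $p=K(y_j,y_j)-1$ and $q=K(z_j,z_j)-1$. The minor with rows $(y_j,z_j,\bar y_j)$ and columns $(y_j,z_j,\bar z_j)$ gives
$$|pq|=O\big(\zeta(1+|p|)(1+|q|)\big).$$
So one of $p,q$ is $O(\sqrt\zeta)$. If it is $p$, put $s_j=1$ and $(u,\tilde u)=(y_j,z_j)$. Otherwise put $s_j=-1$ and $(u,\tilde u)=(z_j,y_j)$.

The Schur complement $\hat K$ of the entry $K(u,u)$ has rank at most one. For both $a=a_{j-1}$ and $a=a_j$, the entries $\hat K(a,\tilde u)$ and $\hat K(\tilde u,a)$ equal $-2s_j+O(W\sqrt\zeta)$. Hence, for both,
$$\hat K(a,a)\,\hat K(\tilde u,\tilde u)=4+O(W\sqrt\zeta).$$
The two values of $\hat K(a,a)$ therefore have ratio $1+O(W\sqrt\zeta)$. Up to $O(W\sqrt\zeta)$, they are $k_{j-1}-1$ and $k_j-(w_j+s_j)^2$. Consequently
$$k_j=k_{j-1}+w_j^2+2s_jw_j+O\big(W\sqrt\zeta\,(1+|k_{j-1}|)\big).$$
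Since $N\le W$, induction gives $|k_j|\le3W$ when $\zeta_r$ is small. Summing over $j$ yields $2\sum s_jw_j=O(W^3\sqrt\zeta)$. For small $\zeta_r$, this integer is zero. □

### 6.2 From intervals to covariances

*Proof of Theorem 2.* Let $[p_i,q_i]$ be the interval of symbol $i$. Choose an integer $\tau\ge\max(4W^6/\zeta_r,\ 2nW2^{n^c})$ of polynomial bit length. Define
$$G=\operatorname{diag}(\tau^{2(p_i+q_i)}),\qquad\Theta=\operatorname{diag}(\tau^{q_i}),\qquad\Sigma=G+\Theta M\Theta.$$
These matrices are computable in polynomial time. Since $\|G^{-1/2}\Theta\|\le1/\tau$ and $\|M\|\le nW$, we have $G/2\le\Sigma\le2G$. Furthermore,
$$\frac{\Theta_{ii}\Theta_{jj}}{\sqrt{\max(g_i,g_j)}}=\tau^{\min(q_i-p_j,\ q_j-p_i)}.\tag{6.12}$$
Left endpoints are odd and right endpoints are even. So for $i\ne j$, (6.12) is at least $\tau$ on adjacent pairs and at most $1/\tau$ on the others.

Suppose that there is a partition. Let the rows of $V$ be the vectors of Lemma 6.1(a). Put $F=\Theta V$ and $D=G-\operatorname{diag}(FF')\ge0$. The matrix $X=\Sigma-FF'-D$ vanishes on the diagonal and on adjacent pairs, so $\|X\|_G\le nW/\tau$. Take $Y$ from Lemma 2.1(d) and put $a=\operatorname{tr}(YX)$. Then $\operatorname{tr}(Y^2G)\le2a$, and (2.4) gives
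$$\omega_r\le a\le4\|X\|_G^2\le2^{-n^c}.$$

Conversely, suppose that $S=FF'+D$ satisfies $d(\Sigma,S)\le1$. Then $S\le2\Sigma+2I\le6G$, and (2.5) gives $\|\Sigma-S\|_G\le4$. By (6.12), the Gram matrix of the rows of $\Theta^{-1}F$ is within $4/\tau$ of $M$ on adjacent pairs. Lemma 6.1(b) yields a partition. □

Thus, for fixed $r\ge2$ and $\varepsilon$, the power of $\kappa$ in Theorem 1(i) cannot be replaced by a power of $\log(2\kappa)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

A quantitative form also holds. Under the randomized Exponential Time Hypothesis, the sparsification lemma [12] and the usual reduction show that Partition with $N$ numbers of $O(N)$ bits has no $2^{o(N)}$-time algorithm. For such inputs and $c=1$, our matrices have $n=O(N)$ and $\log\kappa=O(N^2)$. This excludes a running time of $2^{o(\sqrt{\log\kappa})}\lambda^{O(1)}$. Since $m\le n$, it also shows that the dependence $2^{O(m)}$ in Proposition 1(i) cannot be improved to $2^{o(m)}$. We do not determine whether conditioning is needed for $r=1$.
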